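# The Simulation-Experimentation Trade-off with Quantum Access to the Simulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given simulators for a background and a signal distribution, consider deciding whether $m$ observations contain a fraction $\delta$ of signal. If the simulators can only be sampled, $n$ simulations trade against $m$ observations along a curve $nm\approx\text{const}$. A simulator is a program, however, and can in principle be run in superposition, while the observations stay classical. We determine the minimax complexity of this problem under maximum mean discrepancy (MMD) separation, jointly in $n$, $m$, $\delta$, the separation and the kernel spectrum, without logarithmic factors. The upper bound holds for every bounded kernel. The lower bound needs a regularity condition, which invariant kernels on compact groups satisfy. We show that (a) the trade-off becomes $n^2m\approx\text{const}$; (b) with unlimited data, the cost is governed by a norm of the spectrum that interpolates between $\ell^1$ and $\ell^2$, and has three regimes in $\delta$; and (c) the same bounds give the full testing regions for bounded discrete distributions and Hölder densities.

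## 1 Likelihood-Free Inference

In likelihood-free inference, experimental data are compared with a model that can be simulated but whose density cannot be evaluated. Simulation and experiment are both expensive, so one wants to know how much of each is needed. Gerber and Polyanskiy [12] studied this question for two hypotheses. They found that over several nonparametric classes, $n$ simulations and $m$ observations can be exchanged along a curve $nm\asymp\text{const}$. Later work treats small error probabilities [10], other classes [15] and asymmetric budgets [17].

Gerber, Jiang, Polyanskiy and Sun [11] moved the model closer to particle physics by letting the data contain only a small fraction of signal. They proved upper and lower bounds under MMD separation, and singled out the dependence on that fraction as their main open question.

These works use the simulator only as a source of independent samples. But the scientist has its code, and a quantum computer can run code in superposition and in reverse. Recorded detector events cannot be used in this way. We ask what the trade-off becomes when this difference between the two resources is fully exploited.

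**Contributions.** We answer this question for the problem of [11], without misspecification and at constant error probability (Theorems 3.1 and 3.2). The upper bound rests on a new algorithm for inner products of unknown means (Proposition 2.1). The lower bound rests on an inequality for second derivatives of a quantum circuit's acceptance probability (Lemma D.1). To our knowledge, likelihood-free testing has not previously been studied in this model.

### 1.1 Calling a Simulator in Superposition

Fix a standard Borel probability space $(\mathcal X,\mu)$. A *simulator* for the distribution with $\mu$-density $p$ is a unitary $U$ on $L^2(\mu)\otimes\mathcal G$ that maps a known unit vector $|0\rangle$ to a state $\sigma$ with $\|\sigma(x)\|_{\mathcal G}^2=p(x)$. The space $\mathcal G$ holds the seed and any intermediate results. A *call* is one application of controlled $U$ or $U^{-1}$. This is the standard purified access model [13, 16].

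For example, a classical program that computes $f(s)$ from a uniform seed $s\in[N]$ gives $\sigma=N^{-1/2}\sum_s|f(s)\rangle|s\rangle$. One call followed by a measurement gives one ordinary sample.

We count only calls. Between calls a test may apply any operation that does not depend on $U$. It knows $\mathcal G$, and its guarantee must hold for every $\mathcal G$ and $U$.

### 1.2 Mixed Likelihood-Free Hypothesis Testing

Let $P_X,P_Y$ have $\mu$-densities bounded by $C\ge1$ and satisfy $\operatorname{MMD}(P_X,P_Y)\ge\epsilon$. A test makes at most $n\ge1$ calls to their simulators. It also receives $m\ge1$ independent classical observations $Z_1,\dots,Z_m$ from $P_Z=(1-\nu)P_X+\nu P_Y$. Given $\delta\in(0,1]$, it must decide
$$H_0:\nu=0\qquad\text{versus}\qquad H_1:\nu\in[\delta,1].\tag{mLFHT}$$
We say that it *succeeds* if its worst-case type-I and type-II errors sum to at most $1/3$.

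## 2 The Likelihood-Free Test Statistic

### 2.1 Kernel Embeddings and MMD

Let $K$ be a bounded measurable positive semidefinite kernel. Compress its integral operator to the mean-zero functions in $L^2(\mu)$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues, with real orthonormal mean-zero eigenfunctions $e_j$. For densities $p,q$,
$$\operatorname{MMD}^2(P,Q)=\|p-q\|_K^2,\qquad \|g\|_K^2:=\sum_j\lambda_j\langle g,e_j\rangle^2 .$$
Write $\lambda^{[t]}$ for the finite vector of eigenvalues that are at least $t>0$.

Since $\|p_X-p_Y\|_2^2\le2C$, eigenvalues below $\epsilon^2/(4C)$ contribute at most $\epsilon^2/2$ to $\operatorname{MMD}^2(P_X,P_Y)$. Our test discards them. With the remaining $d$ eigenvalues, put
$$\varphi(x)=\big(\sqrt{\lambda_j}\,e_j(x)\big)_{j\le d},\qquad \theta_P=\mathbb E_P\varphi .$$

### 2.2 Test Statistic

We threshold the statistic that the test of [11] would use with infinitely many simulations:
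$$T=\langle\theta_{\widehat P_Z}-\theta_{P_X},\ \theta_{P_Y}-\theta_{P_X}\rangle .$$
Given the data, this is an inner product of two unknown means. The following result lets us threshold it.

**Proposition 2.1.** *Let $W$ be the output of a simulator, and let $a(W),b(W)\in\mathbb R^d$ be known functions of it, with means $u,v$. Suppose that, for known $\ell\in\mathbb R_+^d$ and $s$,*
$$\operatorname{Cov}a(W)\preceq\operatorname{diag}(\ell),\qquad \operatorname{Cov}b(W)\preceq\operatorname{diag}(\ell),\qquad\sum_j\ell_j(u_j^2+v_j^2)\le s^2 .$$
*For any integer $J\ge0$ and any $\eta>0$, one can distinguish $|\langle u,v\rangle|\le\eta/4$ from $|\langle u,v\rangle|\ge\eta$ with error probability $\beta\le1/2$. The number of calls is at most a universal constant times*
$$\Bigg[1+\frac s\eta+\Big(\frac1\eta\sum_{j\le J}\ell_j\Big)^{1/2}+\Big(\frac1{\eta^2}\sum_{j>J}\ell_j^2\Big)^{1/3}\Bigg]\log\frac1\beta .\tag{1}$$

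**Comparison with mean estimation.** The method of [7, 8] would replace one factor of $T$ by a classical sample average and then apply quantum mean estimation [16]. Replacing the first factor works when $m\le n$. For larger $m$ it leaves an error of order $n^{-1/2}$ where $n^{-1}$ is possible. Replacing the second factor leaves the classical trade-off. Proposition 2.1 treats both factors coherently.

## 3 Minimax Rates of Testing

For a finite nonincreasing vector $\lambda$, padded with zeros, define
$$\|\lambda\|_{(n)}=\sum_{j\le n}\lambda_j+\sqrt n\,\Big(\sum_{j>n}\lambda_j^2\Big)^{1/2}.$$
The smallest detectable signal rate is described by
$$\boxed{\ \Delta(\lambda)=\frac{\sqrt{\|\lambda\|_\infty}}{\epsilon}\Big(\frac1{\sqrt m}+\frac1n\Big)+\frac1{\epsilon^2}\Big(\frac{\|\lambda\|_2}{n\sqrt m}+\frac{\|\lambda\|_{(n)}}{n^2}\Big).\ }$$

### 3.1 Upper Bounds on the Minimax Complexity of (mLFHT)

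**Theorem 3.1.** *There is a universal constant $c$ such that, for every bounded kernel, a successful test exists whenever*
$$\delta\ge c\,C\,\Delta\big(\lambda^{[\epsilon^2/(4C)]}\big).$$

### 3.2 Lower Bounds on the Minimax Complexity of (mLFHT)

Call $K$ *$M$-regular* if, for every $t>0$ and almost every $x$,
$$\sum_{j:\lambda_j\ge t}e_j(x)^2\le M\cdot\#\{j:\lambda_j\ge t\}.$$
This holds if $e_j^2\le M$ for all $j$. It holds with $M=1$ if $K$ is continuous and a compact group acts transitively on $\mathcal X$ preserving $K$ and $\mu$, because the left side is then constant. Examples are translation-invariant kernels on tori and finite groups, and dot-product kernels on spheres.

**Theorem 3.2.** *Let $K$ be $M$-regular and let $C\ge2$. If a successful test exists, then*
$$\delta\ge c_M\,\Delta\big(\lambda^{[200M\epsilon^2]}\big),$$
*where $c_M>0$ depends only on $M$.*

**Remark 3.3.** Let $\lambda_{\min}$ be the smallest eigenvalue retained in Theorem 3.2. The proof needs the test to succeed only when $|p_X-1|$, $|p_Y-1|$ and $|p_X-p_Y|$ are all at most $7\epsilon\sqrt{M/\lambda_{\min}}$. The unknown part of each hard simulator is a classical look-up table.

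### 3.3 Tightness of Theorems 3.1 and 3.2

**Dependence on the spectrum.** Theorem 3.2 at separation $\epsilon/\sqrt{800CM}$ retains the same eigenvalues as Theorem 3.1 at separation $\epsilon$. For regular kernels the two results therefore match up to constant factors in $\epsilon$ and $\delta$, for all $n$ and $m$. Flat spectra give the following explicit regions.

**Corollary 3.4.** *Fix $C\ge2$. Consider distributions on $[k]$, $k\ge2$, with probabilities at most $C/k$, separated by $\epsilon\le1/200$ in total variation. Up to constant factors, (mLFHT) is solvable if and only if*
$$m\gtrsim\frac1{\delta^2\epsilon^2},\qquad n\gtrsim\frac1{\delta\epsilon},\qquad n^2m\gtrsim\frac{k}{\delta^2\epsilon^4},\qquad n\gtrsim\min\Big\{\Big(\frac k{\delta^2\epsilon^4}\Big)^{1/3},\Big(\frac k{\delta\epsilon^2}\Big)^{1/2}\Big\}.$$
*For sufficiently small $\epsilon$, the same holds for densities on $[0,1]^D$ with $\beta$-Hölder norm at most $C$, on setting $k=\epsilon^{-D/\beta}$.*

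**Dependence on $\delta$.** With unlimited data, the number of calls needed in Corollary 3.4 is
$$n\asymp\begin{cases}k^{1/3}\,\delta^{-2/3}\,\epsilon^{-4/3},&\delta\ge1/(k\epsilon^2),\\ k^{1/2}\,\delta^{-1/2}\,\epsilon^{-1},&1/k\le\delta\le1/(k\epsilon^2),\\ \delta^{-1}\,\epsilon^{-1},&\delta\le1/k.\end{cases}$$
In particular, $n$ must diverge as $\delta\to0$, however large $m$ is. This applies to classical tests too, contrary to a remark in [11, Section 3.3].

### 3.4 Relation to Prior Results

**Classical simulation.** In our notation, the sufficient condition of [11] is
$$\delta\gtrsim\frac{\sqrt{\|\lambda\|_\infty}}{\epsilon}\Big(\frac1{\sqrt m}+\frac1{\sqrt n}\Big)+\frac{\|\lambda\|_2}{\epsilon^2}\Big(\frac1{\sqrt{nm}}+\frac1n\Big).$$
Along the trade-off curve, quantum access replaces the number of simulations by its square root. The minimum amount of real data is unchanged.

**Density estimation.** Take $\delta=1$ and $m\asymp\epsilon^{-2}$, the sample size needed even when the likelihoods are known. Classically this requires $n\asymp k/\epsilon^2$, the cost of learning the distributions [12]. Here it requires $n\asymp\sqrt k/\epsilon$. Learning a distribution on $[k]$ still takes $k/\epsilon$ calls, up to logarithms [3].

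**Quantum distribution testing.** Belovs [5] settled the case of two known distributions. At $\delta=1$, the last condition of Corollary 3.4 is the rate attained for uniformity testing in [8, 18] and conjectured optimal in [8]. For that problem, [9] gives the lower bound $k^{1/3}+k^{1/4}/\epsilon$. These works involve no separate classical sample, signal rate or general kernel. A trade-off of the form $n^2m$ between quantum queries and classical data also occurs in attacks on the Even–Mansour cipher [1].

## 4 Conclusion

We determined how many simulator calls and observations are needed to detect a signal when the simulator can be run coherently. The trade-off of [11, 12] persists with a different exponent, and the $\ell^2$ norm of the spectrum no longer describes its endpoint. The Appendix contains the proofs and discusses limitations.

# Appendix

## A Notation

Complex inner products are antilinear in the first argument, and $[A,B]=AB-BA$. The constants hidden by $\lesssim$ are universal in Appendix C. They may depend on $M$ in Appendix D, and on $C,\beta,D$ in Corollary 3.4 and Appendix B.

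## B Applications: Proof of Corollary 3.4

### B.1 Bounded Discrete Distributions

Let $\mu$ be uniform on $[k]$ and let $K(x,y)=k\,\mathbb 1\{x=y\}$. This kernel is $1$-regular, and its MMD is the $L^2(\mu)$ distance between densities. Its spectrum consists of $k-1$ ones, so
$$\|\lambda\|_\infty=1,\qquad\|\lambda\|_2\asymp\sqrt k,\qquad\|\lambda\|_{(n)}\asymp\min\{k,\sqrt{nk}\}.$$
Thus $\delta\gtrsim\Delta(\lambda)$ is equivalent to the four stated conditions.

**Upper bound.** Apply Theorem 3.1, using $\operatorname{MMD}\ge2\operatorname{TV}$.

**Lower bound.** Apply Theorem 3.2 at separation $\epsilon'=14\epsilon$. All eigenvalues are retained because $200\epsilon'^2\le1$. The pairs in Remark 3.3 satisfy
$$2\operatorname{TV}(P_X,P_Y)\ge\frac{\|p_X-p_Y\|_2^2}{\|p_X-p_Y\|_\infty}\ge\frac{\epsilon'}7=2\epsilon .$$

### B.2 Hölder Densities

**Upper bound.** We use Ingster's approximation lemma (see [4, Lemma 7.2]). It states that if two densities in the class are at $L^2$ distance at least $\epsilon$, then their averages over a regular grid of $\kappa^D$ cells are at $L^2$ distance $\gtrsim\epsilon$, provided $\kappa$ is at least a large constant times $\epsilon^{-1/\beta}$. Apply Theorem 3.1 with $K(x,y)=\kappa^D\mathbb 1\{x,y\text{ share a cell}\}$.

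**Lower bound.** Fix a smooth $\phi\ge0$ supported in $(-3/4,3/4)^D$ whose integer translates sum to one. Then $\phi=1$ on $[-1/4,1/4]^D$. Send a symbol $i\in[\kappa]^D$ to a point with density $\kappa^D\phi(\kappa x-i)$, wrapped around the unit cube. This known channel can be applied to the data and, as an isometry, to the simulators.

It maps a discrete density $1+g$ to $1+\sum_ig_i\phi(\kappa x-i)$, which has Hölder norm $1+O(\|g\|_\infty\kappa^\beta)$. It shrinks total variation by a factor of at most $2^D$. Use the hard pairs of B.1 at separation $2^D\epsilon$, for which $\|g\|_\infty\lesssim\epsilon$. Their images lie in the Hölder class when $\kappa$ is a small constant times $\epsilon^{-1/\beta}$. ∎

## C Proof of Theorem 3.1

### C.1 Evolving under an Averaged Hamiltonian

Let $A_1,\dots,A_I$ be symmetric operators on a common domain in a Hilbert space $\mathcal K$. Let $W_1,\dots,W_r$ be independent outputs of a simulator. For $t\in[0,1]$ set
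$$H_t=\sum_{l=1}^I h_{t,l}(W_1,\dots,W_r)\,A_l,$$
where the $h_{t,l}$ are known real functions, piecewise constant in $t$.

Fix a unit vector $\xi_0$ and $V>0$. Call the simulator *good* if the coefficients have finite variance and the equation $\xi'=i(\mathbb EH_t)\xi$, $\xi(0)=\xi_0$, has a continuous, piecewise $C^1$ solution in the common domain with
$$\int_0^1\mathbb E\big\|(H_t-\mathbb EH_t)\xi(t)\big\|^2dt\le V .$$

**Lemma C.1.** *There is a circuit with $O(r+\sqrt{rV})$ calls which, for every good simulator, outputs a state within distance $1/20$ of the tensor product of $\xi(1)$ with a unit vector.*

The cost has the same form as in Ambainis's walk [2]. The vectors $\chi^\pm$ below generalize those used for mean estimation in [16], and the last step of the proof is the catalyst argument of [6].

*Proof.* Put $\Xi(t)=\sigma^{\otimes r}\otimes\xi(t)$. Let $\widehat H_t$ be $H_t$ with its coefficients acting by multiplication on the $r$ simulator registers. This operator is symmetric and does not depend on the simulator. Define
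$$\Phi(t)=(\widehat H_t-\mathbb EH_t)\Xi(t).$$
Then $\Phi\perp\sigma^{\otimes r}\otimes\mathcal K$, $\int_0^1\|\Phi\|^2\le V$, and $\Xi'=i\widehat H_t\Xi-i\Phi$. Mark a second good simulator by tildes. By symmetry of $\widehat H_t$,
$$\frac d{dt}\langle\Xi,\tilde\Xi\rangle=\langle-i\Phi,\tilde\Xi\rangle+\langle\Xi,-i\tilde\Phi\rangle.\tag{2}$$

Let $E_j$ project register $j$ onto $\sigma$, and put $\Phi_j=E_1\cdots E_{j-1}(I-E_j)\Phi$. The $\Phi_j$ are orthogonal and sum to $\Phi$. With $\alpha=(V/r)^{1/4}$, define vector-valued $L^2$ functions on $[r]\times[0,1]$, with counting measure on $[r]$, by
$$\chi^\pm(j,t)=\frac{\alpha\,\Xi(t)\pm i\alpha^{-1}\Phi_j(t)}{\sqrt2}.$$
They satisfy $\|\chi^\pm\|^2\le\sqrt{rV}$. Let $R$ apply $2E_j-I$ on the component with index $j$. Then $R\chi^+=\chi^-$. To implement $R$, swap register $j$ into a fixed position, apply $U(2|0\rangle\langle0|-I)U^{-1}$, and swap back. This takes two calls.

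Expanding the inner products and integrating (2) gives
$$\langle\chi^-,\tilde\chi^-\rangle-\langle\chi^+,\tilde\chi^+\rangle=\langle\Xi(1),\tilde\Xi(1)\rangle-\langle\Xi(0),\tilde\Xi(0)\rangle .$$
So the families $\Xi(0)\oplus\chi^-$ and $\Xi(1)\oplus\chi^+$, indexed by good simulators, have the same Gram matrix. After enlarging the second summand, there is a single unitary $G$, independent of the simulator, that maps each member of the first family to the corresponding member of the second.

Now take $N$ copies of the first summand. For $l=1,\dots,N$, apply $G$ to copy $l$ together with the last summand, and then apply $R$ to the last summand. This maps
$$N^{-1/2}\big(\Xi(0)^{\oplus N}\oplus\chi^-\big)\quad\text{to}\quad N^{-1/2}\big(\Xi(1)^{\oplus N}\oplus\chi^-\big).$$
Start instead from $N^{-1/2}\Xi(0)^{\oplus N}\oplus0$, which takes $r$ calls to prepare. By unitarity, the output is within $2\|\chi^-\|/\sqrt N$ of $N^{-1/2}\Xi(1)^{\oplus N}\oplus0$. Take $N=\lceil1600\sqrt{rV}\rceil$. ∎

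### C.2 Mean and Variance Computation: Proof of Proposition 2.1

We may assume $J\le d$. Fix $0<\tau\le4/\eta$. We will produce the phase $e^{i\tau\langle u,v\rangle}$ on a qubit. The first $J$ coordinates contribute through a closed loop in the phase space of $J$ oscillators, as in the ion-trap gate of [20]. The others contribute through sample averages.

Let $\mathcal K=\mathbb C^2\otimes L^2(\mathbb R^J)$, and let $\mathsf q_j=x_j$ and $\mathsf p_j=-i\partial_j$ act on Schwartz functions. Start from
$$\xi_0=\frac{|0\rangle+|1\rangle}{\sqrt2}\otimes g,\qquad g(x)=\pi^{-J/4}e^{-|x|^2/2}.$$
Use $2r$ simulator outputs. Let $\bar a$ be the average of $a$ over the first $r$, and $\bar b$ the average of $b$ over the last $r$. Set
$$H_t=|1\rangle\langle1|\otimes\Big(4\sqrt\tau\,L_t+\tau\sum_{j>J}\bar a_j\bar b_j\Big),$$
where on the four successive quarters of $[0,1]$ the operator $L_t$ equals
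$$\sum_{j\le J}\bar a_j\mathsf q_j,\qquad\sum_{j\le J}\bar b_j\mathsf p_j,\qquad-\sum_{j\le J}\bar a_j\mathsf q_j,\qquad-\sum_{j\le J}\bar b_j\mathsf p_j .$$

**Mean.** Put $u'=\sqrt\tau(u_j)_{j\le J}$ and $v'=\sqrt\tau(v_j)_{j\le J}$. The four averaged steps act as
$$g(x)\mapsto e^{iu'\cdot x}g(x)\mapsto e^{iu'\cdot(x+v')}g(x+v')\mapsto e^{iu'\cdot v'}g(x+v')\mapsto e^{iu'\cdot v'}g(x).$$
Since $\bar a$ and $\bar b$ are independent, the scalar term supplies the remaining coordinates. Hence
$$\xi(1)=\frac{|0\rangle+e^{i\tau\langle u,v\rangle}|1\rangle}{\sqrt2}\otimes g .$$

**Variance.** Throughout the loop,
$$\|\mathsf q_j\xi\|^2\le\tfrac12+\tau v_j^2,\qquad\|\mathsf p_j\xi\|^2\le\tfrac12+\tau u_j^2 .$$
For any vectors $y_j$, the covariance assumption gives $\mathbb E\|\sum_j(\bar a_j-u_j)y_j\|^2\le r^{-1}\sum_j\ell_j\|y_j\|^2$, and likewise for $\bar b$. By independence,
$$\operatorname{Var}\Big(\sum_{j>J}\bar a_j\bar b_j\Big)\le\frac{s^2}r+\frac1{r^2}\sum_{j>J}\ell_j^2 .$$
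Every simulator satisfying the assumptions is therefore good, for a known $V$ with
$$rV\lesssim\tau\sum_{j\le J}\ell_j+\tau^2s^2+\frac{\tau^2}r\sum_{j>J}\ell_j^2 .$$
Choose $r=1+\lfloor(\tau^2\sum_{j>J}\ell_j^2)^{1/3}\rfloor$. The cost in Lemma C.1 is then at most a constant times the bracket in (1).

**Measurement.** Draw $\tau$ uniformly from $(0,4/\eta]$ and measure the qubit in the basis $|0\rangle\pm|1\rangle$. Up to an error of $1/20$, the outcome $+$ has probability
$$\frac12+\frac{\sin x}{2x},\qquad x=\frac{4\langle u,v\rangle}\eta .$$
This expression is at least $0.92$ if $|\langle u,v\rangle|\le\eta/4$, and at most $0.625$ if $|\langle u,v\rangle|\ge\eta$. Repeat $O(\log(1/\beta))$ times and threshold the frequency of $+$. ∎

### C.3 The Test

Write $\lambda$ for the truncated spectrum. If it is empty, no pair satisfies the separation assumption, so assume $\lambda_1\ge\epsilon^2/(4C)$. Treat the two simulators as one with output $(X,Y)$. This doubles the number of calls.

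A density bounded by $C$ has $\operatorname{Cov}\varphi\preceq C\operatorname{diag}(\lambda)$. We therefore use Proposition 2.1 with
$$b(x,y)=\varphi(y)-\varphi(x),\qquad\ell=2C\lambda,\qquad J=n .$$
Here $v=\theta_{P_Y}-\theta_{P_X}$, and $\rho=\|v\|$ lies in $[\epsilon/\sqrt2,\sqrt{2C\lambda_1}]$.

**Step 1: the scale of $\rho$.** Let $\rho_l=2^l\epsilon/\sqrt2$, and let $L$ be the least $l\ge0$ with $\rho_l\ge\sqrt{2C\lambda_1}$. For $l=L,\dots,0$, run Proposition 2.1 with
$$a=b,\qquad\eta=\rho_l^2,\qquad s^2=16C\lambda_1\rho_l^2,\qquad\beta=2^{-l}/50 .$$
Stop at the first answer "large" and put $\hat\rho=\rho_l$. If there is none, put $\hat\rho=\rho_0$.

The assumption on $s$ holds while $\rho\le2\rho_l$, which is true at $l=L$. Barring errors, "small" implies $\rho<\rho_l=2\rho_{l-1}$ and "large" implies $\rho>\rho_l/2$. At $l=0$ the answer must be "large". Thus $\hat\rho/2\le\rho\le2\hat\rho$, except with probability $1/25$.

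**Step 2: thresholding $T$.** Put $a(x,y)=\theta_{\widehat P_Z}-\varphi(x)$ and $\zeta=\theta_{\widehat P_Z}-\theta_{P_Z}$. Then
$$u=\nu v+\zeta,\qquad T=\langle u,v\rangle=\nu\rho^2+\langle\zeta,v\rangle .$$
Since $\operatorname{Cov}\zeta\preceq(C/m)\operatorname{diag}(\lambda)$, Markov's inequality gives, except with probability $2/25$,
$$|\langle\zeta,v\rangle|\le5\rho\sqrt{\frac{C\lambda_1}m}\le\frac{\delta\rho^2}{128},\qquad\sum_j\lambda_j\zeta_j^2\le\frac{25C\|\lambda\|_2^2}m .$$
The bound $\delta\rho^2/128$ uses the hypothesis of the theorem, with $c$ large. On these events Proposition 2.1 applies with
$$s^2=24C\lambda_1\hat\rho^2+\frac{100C^2\|\lambda\|_2^2}m,\qquad\eta=\frac{\delta\hat\rho^2}8\in\Big[\frac{\delta\rho^2}{32},\frac{\delta\rho^2}2\Big],\qquad\beta=\frac1{25}.$$
Under $H_0$ we have $|T|\le\eta/4$, and under $H_1$ we have $T\ge\eta$. Rejecting on "large" gives total error at most $8/25<1/3$.

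**Number of calls.** The hypothesis of the theorem gives
$$\frac12\le\frac{\sqrt{C\lambda_1}}{\delta\epsilon}\le\frac nc,\qquad\frac{C\|\lambda\|_2}{\delta\epsilon^2\sqrt m}\le\frac nc,\qquad\frac{C\sum_{j\le n}\lambda_j}{\delta\epsilon^2}\le\frac{n^2}c,\qquad\frac{C^2\sum_{j>n}\lambda_j^2}{\delta^2\epsilon^4}\le\frac{n^3}{c^2}.$$
Since $\hat\rho\ge\epsilon/\sqrt2$ always, (1) shows that Step 2 costs $O(n/\sqrt c)$. Level $l$ of Step 1 costs $O\big((l+1)(1+2^{-l}n/\sqrt c)\big)$, and $(L+1)^2\lesssim2^L\lesssim n/c$. The total is $O(n/\sqrt c)$, which is at most $n$ for large $c$. ∎

## D Proof of Theorem 3.2

### D.1 Derivatives of the Acceptance Probability

Consider two tables with independent entries from a finite alphabet. Entries of the first have law $P$ and entries of the second have law $Q$, both of full support. Regard them as one table $f$ with values in the disjoint union of two copies of the alphabet, equipped with the measure $\pi=P\oplus Q$. Let $\mathcal H\subset L^2(\pi)$ consist of the real functions with mean zero on each copy.

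A query has the form $O=\sum_s\Pi_sO_s$. Here $\Pi_s$ projects the address register onto position $s$, and $O_s$ is a unitary on the other registers that depends on $f$ only through $f(s)$. This includes inverse and controlled queries.

**Lemma D.1.** *Let $A(f)$ be the probability that a circuit with $n$ queries outputs 1. For $h\in\mathcal H$,*
$$\Big|\sum_s\mathbb E\,A(f)h(f(s))\Big|\le2n\|h\|_{L^2(\pi)}.\tag{3}$$
*Let $\Gamma\in\mathcal H\otimes\mathcal H$ be symmetric, with operator norm $L$ on $L^2(\pi)$, and put $\kappa=\max_y\|\Gamma(y,\cdot)\|_{L^2(\pi)}$. Then*
$$\Big|\sum_{s\ne s'}\mathbb E\,A(f)\Gamma(f(s),f(s'))\Big|\le82Ln^2+6\kappa n^{3/2}.\tag{4}$$

Inequality (3) is a differential form of the Hellinger bound in [5]. Our proof keeps the random table as part of the state, as in Zhandry's recording method [21].

*Proof.* Defer all measurements. Running the circuit, flipping the sign on output 0, and running it backwards gives $2A(f)-1=\langle\omega,V(f)\omega\rangle$. Here $\omega$ is the initial state,
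$$V=U_qO_q\cdots U_1O_1U_0,\qquad q=2n,$$
each $O_i$ is a query, and the $U_i$ do not depend on $f$. We work in the $L^2$ space of workspace-valued functions of $f$, in which $\omega$ is a constant function. A *$t$-query state* is one obtained from $\omega$ by $t$ queries and unitaries independent of $f$.

Let $E_s$ average over $f(s)$. For $h\in\mathcal H$, let $M_{h,s}$ multiply by $h(f(s))$, and put
$$a_{h,s}=E_sM_{h,s},\qquad b_{h,s}=(I-E_s)M_{h,s}(I-E_s).$$
Since $E_sM_{h,s}E_s=0$,
$$M_{h,s}=a_{h,s}+a_{h,s}^*+b_{h,s},\qquad a_{h,s}a_{g,s}=0,\qquad a_{h,s}\omega=0 .$$
Omitting the subscript $s$ means summing over $s$. All these operators commute with the $U_i$ and the address projections. Those attached to position $s'$ also commute with $O_s$ for $s\ne s'$.

Let $(g_j)$ be an orthonormal basis of $\mathcal H$ and put $h_j=\Gamma g_j$. Then $\Gamma=\sum_jg_j\otimes h_j$ and $\sum_jh_j(y)^2\le\kappa^2$.

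*Step 1: the operators $a$.* Bessel's inequality in the variable $f(s)$ gives, for every $F$,
$$\sum_j\|a_{g_j,s}F\|^2\le\|F\|^2,\qquad\sum_j\|a_{h_j,s}F\|^2\le L^2\|F\|^2.\tag{5}$$
We have $[a_h,O]=\sum_s\Pi_s[a_{h,s},O_s]$, and the summands act on orthogonal subspaces. Hence
$$\sum_j\|[a_{g_j},O]F\|^2\le4\|F\|^2,\qquad\sum_j\|[a_{h_j},O]F\|^2\le4L^2\|F\|^2.\tag{6}$$
Commuting through the queries one at a time shows that every $t$-query state $\psi$ satisfies
$$\Big(\sum_j\|a_{h_j}\psi\|^2\Big)^{1/2}\le2Lt.\tag{7}$$
The same argument for a single function gives $\|a_hV\omega\|\le2q\|h\|$. The sum in (3) equals $\frac12\langle\omega,a_hV\omega\rangle$, so (3) follows.

*Step 2: the operators $b$.* Put $B(\psi)^2=\sum_j\|b_{h_j}\psi\|^2$. We claim that every $t$-query state satisfies
$$B(\psi)\le\kappa\sqrt t+8Lt.\tag{8}$$
Write
$$\sum_jb_{h_j}^2=\sum_{j,s}b_{h_j,s}^2+W,\qquad W=\sum_j\sum_{s\ne s'}b_{h_j,s}b_{h_j,s'} .$$
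The first sum is at most $\kappa^2\sum_s(I-E_s)$ as an operator. A $t$-query state is a sum of functions of at most $t$ entries of $f$. It therefore lies in the eigenspaces of $\sum_s(I-E_s)$ with eigenvalue at most $t$. So the first sum contributes at most $\kappa^2t$ to $B(\psi)^2$.

The expectation of $W$ starts at zero and changes only at queries. For a fixed address $s$, substitute $b_{h_j,s}=M_{h_j,s}-a_{h_j,s}-a_{h_j,s}^*$ to get
$$W=W_s-2\sum_j(a_{h_j,s}+a_{h_j,s}^*)(b_{h_j}-b_{h_j,s}),$$
where $W_s$ commutes with $O_s$. The ranges of $a_{h_j,s}$ and $b_{h_j,s}$ are orthogonal. Thus, for any unit vector $\psi$,
$$\langle\psi,W\psi\rangle=\sum_s\langle\Pi_s\psi,W_s\Pi_s\psi\rangle-4\operatorname{Re}\sum_{s,j}\langle b_{h_j}\Pi_s\psi,\ a_{h_j,s}\Pi_s\psi\rangle .$$
A query leaves the first term unchanged. By (5) and Cauchy–Schwarz, the second has modulus at most $4LB(\psi)$. If $B_*$ is the largest value of $B$ during a $t$-query computation, it follows that $B_*^2\le\kappa^2t+8LtB_*$. This gives (8).

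*Step 3: the second derivative.* Twice the sum in (4) equals
$$\sum_j\langle\omega,a_{h_j}a_{g_j}V\omega\rangle=\sum_j\langle\omega,[a_{h_j},[a_{g_j},V]]\omega\rangle .$$
Let $\psi_i$ be the state just before query $i$, let $V_{>i}$ be the part of $V$ after that query, and put $\phi_i=V_{>i}^*\omega$. By the Leibniz rule and the symmetry of $\Gamma$, the last display equals
$$\sum_{i,j}\langle\phi_i,[a_{h_j},[a_{g_j},O_i]]\psi_i\rangle+2\sum_{i,j}\langle\omega,[a_{h_j},V_{>i}]\,[a_{g_j},O_i]\psi_i\rangle.\tag{9}$$

On address $s$, the double commutator in the first sum is $-a_{h_j,s}O_sa_{g_j,s}-a_{g_j,s}O_sa_{h_j,s}$. Because $a_{g,s}\psi$ does not depend on $f(s)$,
$$\langle\phi,a_{h,s}O_sa_{g,s}\psi\rangle=\langle a_{h,s}O_s^*E_s\phi,\ a_{g,s}\psi\rangle .$$
By (5) and Cauchy–Schwarz over $j$ and $s$, the first sum in (9) has modulus at most $2Lq$.

For the second sum, note that $a_h^*\omega=M_h\omega$ and that $M_h$ commutes with $V_{>i}$. So for every $F$,
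$$\langle\omega,[a_h,V_{>i}]F\rangle=\langle(M_h-a_h^*)\phi_i,F\rangle=\langle(a_h+b_h)\phi_i,F\rangle .$$
The state $\phi_i$ uses at most $q$ queries. By (6), (7) and (8), the second term of (9) has modulus at most $4q(\kappa\sqrt q+10Lq)$. Substituting $q=2n$ and halving gives (4). ∎

### D.2 Constructing Hard Instances

Write $\lambda=(\lambda_1,\dots,\lambda_d)$ for the truncated spectrum in Theorem 3.2, which we may assume nonempty. We combine Lemma D.1 with Gaussian interpolation, in the spirit of [19].

**The perturbation.** Let $w_1,\dots,w_d\ge0$ be given by a nondecreasing function of $\lambda_j$, normalized so that
$$\sum_j\lambda_jw_j=12\epsilon^2 .$$
Both $(w_j)$ and $(w_j^2)$ are nonnegative combinations of indicators $\mathbb 1\{\lambda_j\ge t\}$. Regularity therefore gives, almost everywhere,
$$\sum_jw_je_j(x)^2\le M\|w\|_1=:\alpha^2,\qquad\sum_jw_j^2e_j(x)^2\le M\|w\|_2^2.\tag{10}$$
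Take a finite partition of $\mathcal X$ into cells of positive measure. Let $\Pi$ be the orthogonal projection onto mean-zero functions that are constant on cells. For a standard Gaussian vector $\gamma\in\mathbb R^d$, define
$$G=\sum_j\sqrt{w_j}\,\gamma_je_j,\qquad v=\Pi\big(\alpha\sin(G/\alpha)\big).$$
Since $\|w\|_1\le12\epsilon^2/\lambda_d$,
$$\|v\|_\infty\le2\alpha<7\epsilon\sqrt{M/\lambda_d}<\tfrac12.\tag{11}$$

**Lemma D.2.** *For a sufficiently fine partition, the following hold.*

*(a) $\mathbb E\|v\|_K^2\ge4\epsilon^2$. If also $\lambda_1w_1\le\epsilon^2/10$, then $\mathbb P(\|v\|_K>\epsilon)\ge8/9$.*

*(b) There is a random kernel $S$ on pairs of cells, with $\mu$-mean zero in each variable, such that for every cell $x$ and polynomial $F$,*
$$\mathbb E[v(x)F(v)]=\mathbb E\sum_yS(x,y)\frac{\partial F}{\partial v(y)}(v).$$
*On $L^2(\mu)$ it satisfies $\|S\|_{\rm op}\le w_1$ and $\|S\|_{\rm HS}\le\|w\|_2$. Each of its rows and columns has $L^2(\mu)$ norm at most $2\sqrt M\|w\|_2$.*

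*Proof.* (a) Let $\tilde G=\sum_j\lambda_j\sqrt{w_j}\gamma_je_j$. Gaussian integration by parts and (10) give
$$\mathbb E\langle\alpha\sin(G/\alpha),\tilde G\rangle=\int\mathbb E\cos\frac{G(x)}\alpha\,\sum_j\lambda_jw_je_j(x)^2\,d\mu(x)\ge e^{-1/2}\cdot12\epsilon^2 .$$
Choose the partition so that every $\Pi e_j$, $j\le d$, is close enough to $e_j$ that $\mathbb E\langle v,\tilde G\rangle\ge0.6\cdot12\epsilon^2$. We have $\langle v,\tilde G\rangle\le\|v\|_K\|G\|_K$ and $\mathbb E\|G\|_K^2=12\epsilon^2$. Cauchy–Schwarz gives $\mathbb E\|v\|_K^2\ge4\epsilon^2$.

The map $\gamma\mapsto\|v\|_K$ is $\sqrt{\lambda_1w_1}$-Lipschitz. By the Gaussian Poincaré inequality its variance is at most $\lambda_1w_1$. If this is at most $\epsilon^2/10$, then $\mathbb E\|v\|_K\ge\sqrt{3.9}\,\epsilon$, and Chebyshev's inequality gives the claim.

(b) Let $\gamma'=\varrho\gamma+\sqrt{1-\varrho^2}\,\gamma''$, where $\gamma''$ is an independent copy of $\gamma$ and $\varrho$ is independent and uniform on $[0,1]$. The Gaussian covariance identity [14] states that, for smooth functions with bounded gradients,
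$$\operatorname{Cov}(F_1(\gamma),F_2(\gamma))=\mathbb E\langle\nabla F_1(\gamma'),\nabla F_2(\gamma)\rangle .$$
As $v$ is odd in $\gamma$, it has mean zero. The formula in (b) follows with
$$S(x,y)=\sum_jw_j\,\Pi(\mathsf c'e_j)(x)\,\Pi(\mathsf ce_j)(y),$$
where $\mathsf c=\cos(G/\alpha)$ and $\mathsf c'$ is the same function at $\gamma'$.

The operator $S$ is $\sum_jw_je_j\otimes e_j$ composed with contractions, which gives the two norm bounds. Row $x$ has norm at most the Euclidean norm of $(w_j\Pi(\mathsf c'e_j)(x))_j$. Since $\Pi$ is a difference of two averaging operators, (10) bounds this by $2\sqrt M\|w\|_2$. Columns are treated in the same way. ∎

**The simulators.** Let $p,q,z$ be densities that are constant on cells, with values in $[1/2,3/2]$. Fill two tables of length $N$ with independent cells drawn from $p$ and $q$. Each simulator prepares a uniform superposition of positions and queries its table once. It then applies a known unitary that spreads the output over the chosen cell according to $\mu$.

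Draw $Z_1,\dots,Z_m$ independently from $z$, and let $\mathcal A(p,q,z)$ be the average probability that the test rejects. This is a polynomial in the cell values of $p,q,z$. We follow it along two paths, with $\nu\in[0,\delta]$:
$$\text{(I)}\quad(1,\ 1+v,\ 1+\nu v),\qquad\qquad\text{(II)}\quad(1-\nu v,\ 1+(1-\nu)v,\ 1).$$
On both paths $q-p=v$ and $z=(1-\nu)p+\nu q$. Write $\mathcal A_\nu$ for the value of $\mathcal A$ along either one.

Fix $v$ with $\|v\|_K>\epsilon$. The simulators actually output the empirical densities $\hat p,\hat q$ of their tables, which converge to $p,q$ in probability as $N\to\infty$. With probability tending to one, they satisfy the assumptions of Section 1.2 and, by (11), those of Remark 3.3. Also, the law of $m$ draws from $(1-\nu)\hat p+\nu\hat q$ approaches the law of $m$ draws from $z$ in total variation. A successful test thus has
$$\liminf_{N\to\infty}(\mathcal A_\delta-\mathcal A_0)\ge\tfrac23.\tag{12}$$
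For random $v$ with $\lambda_1w_1\le\epsilon^2/10$, Lemma D.2(a) and Fatou's lemma give
$$\liminf_{N\to\infty}\mathbb E(\mathcal A_\delta-\mathcal A_0)\ge\tfrac89\cdot\tfrac23-\tfrac19>\tfrac13.\tag{13}$$
All the derivative bounds below are uniform in $N$.

#### D.2.1 First-Order Lower Bounds on $m$ and $n$

Take $w$ supported on the eigenvalues equal to $\lambda_1$, so that $\alpha^2=12M\epsilon^2/\lambda_1$. By Lemma D.2(a), some realization $v$ has $\|v\|_K>\epsilon$. It also has $\|v\|_2\le\alpha$.

Differentiating $\mathcal A$ in $z$ along $v$ inserts the factor $\sum_i(v/z)(Z_i)$ into the expectation. Its terms are independent and centered, so $|\partial_z\mathcal A[v]|\lesssim\sqrt m\,\alpha$. Differentiating in $p$ inserts $\sum_s(v/p)(f(s))$, summed over the first table, and similarly for $q$. By (3), both of these derivatives are $O(n\alpha)$.

Applying (12) on paths (I) and (II) gives $1\lesssim\delta\sqrt m\,\alpha$ and $1\lesssim\delta n\alpha$. Hence
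$$\delta\gtrsim\frac{\sqrt{\lambda_1}}\epsilon\Big(\frac1{\sqrt m}+\frac1n\Big).\tag{14}$$
Squaring and using $\delta\le1$, we also get
$$\delta\gtrsim\frac{\lambda_1}{\epsilon^2}\Big(\frac1{n\sqrt m}+\frac1{n^2}\Big).\tag{15}$$

#### D.2.2 Second-Order Lower Bound on $n$

We show that
$$\delta\gtrsim\frac{\|\lambda\|_{(n)}}{\epsilon^2n^2}.\tag{16}$$
By (15), we may assume $\|\lambda\|_{(n)}\ge360\lambda_1$.

If $d\le n$, put $y_j=1$ for all $j\le d$. Otherwise put $y_j=\min\{1,\lambda_j/t\}$, with $t$ chosen so that $\sum_jy_j^2=n$. We claim that $\Sigma:=\sum_j\lambda_jy_j\ge\|\lambda\|_{(n)}/3$. This is clear in the first case. In the second case:

- $\lambda_j\ge ty_j$, so $\Sigma\ge tn$.
- $\lambda_j\le\lambda_jy_j+t$, so $\sum_{j\le n}\lambda_j\le2\Sigma$.
- $y_j<1$ for $j>n$, so $\sqrt n\,(\sum_{j>n}\lambda_j^2)^{1/2}\le tn\le\Sigma$.

Take $w=12\epsilon^2y/\Sigma$. Then
$$w_1\le\frac{36\epsilon^2}{\|\lambda\|_{(n)}},\qquad\|w\|_2\le\frac{36\epsilon^2\sqrt n}{\|\lambda\|_{(n)}},\qquad\lambda_1w_1\le\frac{\epsilon^2}{10}.$$
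On path (II), Lemma D.2(b) gives
$$\frac d{d\nu}\mathbb E\mathcal A_\nu=-\mathbb E\,(\partial_p+\partial_q)\mathcal A[v]=-\mathbb E\,(\partial_p+\partial_q)\big(-\nu\partial_p+(1-\nu)\partial_q\big)\mathcal A[S],$$
where second derivatives are contracted with the kernel $S$.

Each of these second derivatives, conditionally on the data, has the form (4). For example, $\partial_p\partial_q\mathcal A[S]$ corresponds to the symmetrization of the kernel that equals $S(x,y)/(p(x)q(y))$ when $x$ is in the first copy of the alphabet and $y$ is in the second, and vanishes elsewhere. This kernel lies in $\mathcal H\otimes\mathcal H$ because $S$ has mean zero in each variable. The densities lie in $[1/2,3/2]$, so Lemma D.2(b) gives $L\lesssim w_1$ and $\kappa\lesssim\|w\|_2$. By (13) and (4),
$$1\lesssim\delta\big(n^2w_1+n^{3/2}\|w\|_2\big)\lesssim\frac{\delta\epsilon^2n^2}{\|\lambda\|_{(n)}},$$
which is (16).

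#### D.2.3 Lower Bound on $n^2m$

It remains to show that
$$\delta\gtrsim\frac{\|\lambda\|_2}{\epsilon^2n\sqrt m}.\tag{17}$$
If $m\ge n^2$, this follows from (16), since $\|\lambda\|_2\le\|\lambda\|_{(n)}$. If $\|\lambda\|_2^2\le120\lambda_1^2$, it follows from (15).

Otherwise take $w=12\epsilon^2\lambda/\|\lambda\|_2^2$, so that $\lambda_1w_1\le\epsilon^2/10$. On path (I), Lemma D.2(b) gives
$$\frac d{d\nu}\mathbb E\mathcal A_\nu=\mathbb E\big(\partial_z\partial_q\mathcal A[S]+\nu\,\partial_z^2\mathcal A[S]\big).$$
Fix $v$ and $S$. Conditionally on the data, the first term has the form (3), with
$$h(y)=\sum_{i=1}^m\frac{S(Z_i,y)}{z(Z_i)\,q(y)}$$
on the second copy of the alphabet and $h=0$ on the first. The summands are independent and centered, so $\mathbb E\|h\|^2\lesssim m\|S\|_{\rm HS}^2$. Thus $|\partial_z\partial_q\mathcal A[S]|\lesssim n\sqrt m\,\|w\|_2$.

The derivative $\partial_z^2\mathcal A[S]$ inserts the factor $\sum_{i\ne i'}S(Z_i,Z_{i'})/(z(Z_i)z(Z_{i'}))$. This is a degenerate U-statistic with second moment $O(m^2\|S\|_{\rm HS}^2)$. Thus $|\partial_z^2\mathcal A[S]|\lesssim m\|w\|_2\le n\sqrt m\,\|w\|_2$.

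By (13),
$$1\lesssim\delta\,n\sqrt m\,\|w\|_2=\frac{12\,\delta\epsilon^2n\sqrt m}{\|\lambda\|_2},$$
which is (17). Together, (14), (16) and (17) prove Theorem 3.2. ∎

## E Limitations and Future Directions

Our bounds count simulator calls. The unitary $G$ in Lemma C.1 is defined through a Gram matrix, and we do not bound its gate complexity. Running a realistic detector simulation coherently is also far beyond present hardware.

We assume that $P_Z$ is an exact mixture, which is the case $R=0$ of [11], and that the error probability is constant. Majority voting reaches a smaller error at logarithmic cost in $n$ and $m$, but we do not know the optimal dependence. The lower bound needs $M$-regularity, and the rate for arbitrary kernels remains open.
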